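# A Short Privacy Proof for K-Means Clustering over Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vaidya and Clifton gave a $k$-means protocol for three or more sites that hold different attributes of the same entities. Their main theorem says that semi-honest, non-colluding sites learn only the cluster assignments at each iteration and the number of iterations. We give a short proof from the same two primitives, homomorphic encryption and two-party circuit evaluation. One simulator serves every site, and two changes of variable show that it works. The proof covers the published protocol when no distances tie, and all inputs once ties are broken by cluster index. We show by example that the original statement is false if ties are left untreated.

**General Terms:** Security

**Keywords:** Privacy, clustering, simulation

## 1. INTRODUCTION

Suppose a hospital, a pharmacy and an insurer want to group the patients they have in common. Each holds a few columns of the joint table, and none may show its columns to the others. The protocol of Vaidya and Clifton [14] lets them run $k$-means anyway. Its guarantee [14, Theorem 5] is that a site learns no more than the *history* of the run: the number of iterations, and the cluster of each point in each iteration.

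The proof in [14] builds each site's view stage by stage. It works out the distribution of the masked vectors, of their partial sum, and of a non-uniform sequence of comparison results. It then joins the pieces with the composition theorem for secure computation, applied to each subroutine and again to the main loop.

We avoid both the distributions and the composition theorem. Our simulator *runs the real subroutines on dummy inputs that give the right answers*. A bijection of the random masks makes the real run and the dummy run show a given site exactly the same plaintexts. Once the masks are fixed, the rest of the view is a list of independent two-party transcripts, which can be exchanged one at a time. Simulation on dummy inputs is a known technique [7], and Section 6 gives further credits.

As in [14], the sites follow the protocol and do not collude. One more condition is needed: no point may be equally far from two means. A local rescaling guarantees this on every input, and without some such measure the theorem fails.

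Section 2 describes the protocol and the cryptographic assumptions. Section 3 is the proof. Section 4 shows why ties must be treated, and Section 5 gives the cost of treating them. We close with related work.

## 2. THE PRIVACY PRESERVING *K*-MEANS ALGORITHM

There are $n$ points, $k$ clusters, and $r\ge3$ sites $P_1,\dots,P_r$ joined by private channels. The input $x_i$ of $P_i$ consists of its attributes of the points and of the initial means. A distance is a sum of nonnegative integer contributions, one from each site. Rounding and empty clusters are handled by fixed local rules.

**Algorithm 1** [14]. Repeat the following until step 3 answers *true*.

1. For each point, each $P_i$ computes the vector $X_i$ of its contributions to the distances from that point to the $k$ means. The sites call *closest_cluster* to assign the point.
2. Each $P_i$ recomputes its attributes of the means, and its contribution $d_i$ to the total distance that the means moved.
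3. The sites call *checkThreshold* to learn whether $\sum_i d_i<Th$, for a public integer $Th\ge1$.

Both subroutines work modulo a public $N>k$. It is chosen so that all distances are below $N$, and $Th$ and $\sum_i d_i$ are below $N/2$. Residues are compared as integers in $\{0,\dots,N-1\}$.

**Algorithm 2** (*checkThreshold*).

1. $P_1$ draws a uniform *mask* $m_0\in\mathbb Z_N$.
2. In turn, each $P_i$ computes $m_i=m_{i-1}+d_i$ and, if $i<r$, sends it to $P_{i+1}$.
3. $P_1$ holds $t=Th+m_0$ and $P_r$ holds $m_r$. They securely test whether $m_r-t>t-m_r$, and announce the answer.

The two residues compared are $\pm(\sum_i d_i-Th)$, so the answer is *true* exactly when $\sum_i d_i<Th$. (In [14], the mask added to $Th$ is misprinted as $r$.)

### 2.1 Finding the Closest Cluster

We treat a vector as a function on $\{1,\dots,k\}$, so $X\circ\pi$ is $X$ permuted by $\pi$. Write $D=\sum_iX_i$.

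**Algorithm 3** (*closest_cluster*).

1. $P_1$ draws a uniform *mask* $(\pi,V_1,\dots,V_r)$, where $\pi$ is a permutation and the $V_i\in\mathbb Z_N^k$ sum to zero. Each $P_i$ obtains $T_i=(X_i+V_i)\circ\pi$. For $i>1$ this uses the permutation algorithm below.
2. Every site other than $P_2$ and $P_r$ sends its $T_i$ to $P_r$.
3. $P_2$ and $P_r$ now hold $T_2$ and $\sum_{i\ne2}T_i$, which add up to $D\circ\pi$. They scan this vector, securely testing whether each entry is strictly below the least so far. This gives the position $p$ of the minimum.
4. $P_r$ sends $p$ to $P_1$, who announces the answer $\ell=\pi(p)$.

The answer minimizes $D$. An input to Algorithm 1 is *tie-free* if, in every call, the entries of $D$ are distinct. For other inputs we make one addition to the protocol.

**Tie rule.** Before the call, every site multiplies its vector by $k$, and $P_1$ then adds $c-1$ to entry $c$. The modulus is enlarged by a factor of at least $k$.

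The totals become $kD(c)+c-1$. These are distinct, and the least belongs to the nearest cluster of lowest index.

### 2.2 Permutation Algorithm

This step is due to Du and Atallah [4]. $P_i$ generates a key pair and sends $P_1$ the public key and the encrypted entries of $X_i$. $P_1$ multiplies them by fresh encryptions of the entries of $V_i$, permutes the products by $\pi$, and returns them. $P_i$ decrypts to get $T_i$. The properties needed from the encryption are these.

**(E)** The scheme is semantically secure, decrypts without error, and has plaintext group $\mathbb Z_N$. Any encryption of $x$, multiplied by a fresh encryption of $v$, is distributed as a fresh encryption of $x+v$.

The scheme of Joye and Libert [10] is an example, with $N$ a power of two.

### 2.3 Secure Comparison

The tests in Algorithms 2 and 3 are small two-party circuits. We assume the standard guarantee for evaluating them, which Yao's protocol provides given oblivious transfer [5, 15].

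**(Y)** Both parties obtain the correct output. Each party's view can be efficiently simulated, up to computational indistinguishability, from its own input and the output.

We call the permutation algorithm and secure comparison the two *tools*. Every execution of a tool uses fresh coins.

## 3. SECURITY DISCUSSION

### 3.1 Definitions

The *view* of a site consists of its input, its coins, and the messages it receives. Write $\approx$ for indistinguishability by circuits of size polynomial in a security parameter $\kappa$, uniformly over the inputs. As usual, the input size, $\log N$ and the length of the run are polynomial in $\kappa$.

**Definition 1.** Algorithm 1 *reveals at most the history* $H$ if there is a probabilistic polynomial-time simulator $S$ such that, for every $j$,
$$\big(S(j,x_j,H),\ \text{outputs of all sites}\big)\ \approx\ \big(\text{view of }P_j,\ \text{outputs of all sites}\big).$$

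This is the semi-honest definition used in [14], with the history counted as output.

Fix a site $P_j$. Its *record* of a subroutine call is the plaintext it handles: its input, the mask if $j=1$, its messages outside the tools, and its own input and output in each execution of a tool. Its whole view amounts to $x_j$, its records, and its views inside the tools.

### 3.2 The Two-Party Tools

**THEOREM 1.** *Assume (E) and (Y). If a party has the same input and output in two executions of a tool, then its two views are indistinguishable.*

PROOF. For a comparison, both views are indistinguishable from the same simulation, by (Y). In the permutation algorithm, $P_1$ receives only a public key and $k$ encryptions under it, so semantic security applies. The other party, whatever its own coins, receives independent fresh encryptions of the entries of its output. Its two views therefore have the same distribution. □

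*Remark.* Schemes such as Paillier's [13], whose plaintext modulus $M$ varies with the key, can also be used if $M>N(2^\kappa+1)$. Following standard practice, $P_1$ replaces each entry $v$ by $v+N\rho$, with a fresh uniform $\rho\in\{0,\dots,2^\kappa-1\}$, and $P_i$ reduces modulo $N$ after decrypting. The quotient that $P_i$ sees is $\rho$ or $\rho+1$, and these are at statistical distance $2^{-\kappa}$. So Theorem 1 still holds, and with it everything below.

### 3.3 Closest Cluster Computation

**THEOREM 2.** *Let $(X_i)$ and $(X_i')$ be inputs to Algorithm 3 with $X_j=X'_j$. Suppose that their totals $D$ and $D'$ each have distinct entries, and are least at the same index $\ell$. Then some bijection of the masks makes the two records of $P_j$ equal.*

PROOF. The record of $P_1$ is determined by $X_1$, the mask and $\ell$, since $p=\pi^{-1}(\ell)$. So for $j=1$ take the identity.

Any other site misses some vector $T_h$: take $h=2$, or $h=r$ if $j=2$. Its record is determined by $X_j$, $\ell$, the $T_i$ with $i\ne h$, and the relative order of the entries of $D\circ\pi$. Let $\sigma$ be the permutation for which $D'\circ\sigma$ is in the same relative order as $D$, and put
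$$\pi'=\sigma\circ\pi,\qquad V_i'=(X_i+V_i)\circ\sigma^{-1}-X_i'\quad(i\ne h).$$
A mask is a free choice of $\pi$ and of the $V_i$ with $i\ne h$, so this is a bijection of masks. It gives $T_i'=T_i$ for $i\ne h$, and it puts $D'\circ\pi'$ in the same relative order as $D\circ\pi$. □

### 3.4 Stopping Criterion

**THEOREM 3.** *Let $(d_i)$ and $(d_i')$ be inputs to Algorithm 2 with $d_j=d_j'$ and the same answer. Then some bijection of the masks makes the two records of $P_j$ equal.*

PROOF. The record is determined by $d_j$, $m_{j-1}$ and the answer. The shift $m_0'=m_0+\sum_{i<j}(d_i-d_i')$ gives $m'_{j-1}=m_{j-1}$. □

### 3.5 Overall *k*-means Algorithm

**THEOREM 4.** *Assume (E) and (Y), with $r\ge3$ semi-honest, non-colluding sites. Algorithm 1 computes the $k$-means clustering of the joint data, and reveals at most the assignment of points at each iteration and the number of iterations. This holds for the published protocol on all tie-free inputs, and with the tie rule on all inputs.*

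PROOF. In either case, every vector $D$ submitted to Algorithm 3 has distinct entries. By Section 2, each call then returns its unique correct answer, whatever the coins. This proves correctness. It also shows that the sites' inputs alone fix the history, the outputs, and the inputs to every call.

*The simulator.* The history gives the answer to every call. From it and $x_j$, the simulator repeats $P_j$'s local computations and so finds $P_j$'s input to every call. For each call it picks a dummy total with the right answer:

- For Algorithm 3 with answer $\ell$, it takes $(1,2,\dots,k)$ with entry $\ell$ replaced by $0$.
- For Algorithm 2, it takes $Th-1$ for *true* and $Th$ for *false*.

It gives $P_j$ its true input, one other site the dummy total minus that input (mod $N$), and the remaining sites zero. It runs each call, playing all the sites, and outputs $x_j$ together with what $P_j$ sees.

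*The records can be made equal.* In each call, take the simulator's mask to be the image of the real mask under the bijection of Theorem 2 or 3. The simulator's masks are still uniform and independent, so its output distribution is unchanged. Now $P_j$ has the same records in both runs.

*The rest is indistinguishable.* Condition on the masks. Every execution of a tool now has fixed inputs and fresh coins. Hence $P_j$'s views $W_1,\dots,W_q$ of the real executions are independent, and so are its views $W'_1,\dots,W'_q$ of the simulated ones. The records agree, so $W_s\approx W'_s$ for each $s$, by Theorem 1.

Replace the $W_s$ by the $W'_s$ one at a time. A test with advantage $\varepsilon$ between the two full views has advantage at least $\varepsilon/q$ at some replacement $s$. With the inputs and masks hard-wired, it can sample the other entries itself, and so it distinguishes $W_s$ from $W_s'$ with that advantage. Since $q$ is polynomial, $\varepsilon$ is negligible, uniformly in the masks. Averaging over the masks and appending the fixed outputs gives Definition 1. □

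## 4. HANDLING TIES

The argument in [14, Section 3.3] takes the ranking of the permuted distances to be uniform over all $k!$ orders. Equal distances break that step, and no other proof can repair it.

**THEOREM 5.** *If ties are allowed and the tie rule is omitted, Algorithm 1 does not satisfy Definition 1, even for $r=3$, $k=2$, $n=3$.*

PROOF. Let $P_1$ hold one attribute, with values $0,4,z$ and initial means $0,4$, where $z\in\{0,2\}$. All values and means at the other sites are zero. Use Manhattan distance and $Th=2$. The means move by at most $1$ in total, so there is one iteration. Let $H_0$ be the history with assignment $(1,2,1)$, and let $b$ be the comparison result that $P_2$ sees for the third point.

If $z=0$, the history is always $H_0$, and $b$ is a fair bit. So a simulator for $P_2$ that is given $H_0$ must produce $b=\textit{true}$ with probability $1/2-o(1)$.

If $z=2$, the two distances are equal, so $b$ is always *false*. The third point goes to cluster $\pi(1)$, so the history is $H_0$ with probability $1/2$. The input of $P_2$ has not changed. The simulator therefore produces $b=\textit{true}$ with probability at least $1/4-o(1)$, which distinguishes it from the real view. □

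## 5. COMMUNICATION ANALYSIS

The tie rule adds no message and no execution of a tool to any call. It lengthens each residue by $\lceil\log_2k\rceil$ bits. The cost analysis of [14, Section 5] applies with this longer word size.

## 6. CONCLUSIONS

The closest earlier work is [14] itself, which supplies the protocol and the statement. We know of no other proof for this protocol. Later papers design different ones. Doganay et al. [3] use additive secret sharing. Bunn and Ostrovsky [2] hide the intermediate assignments in the two-party case. Liu et al. [12] analyze their protocol with ideal functionalities for its subtasks, including the minimum. Hegde et al. [9] survey the area.

The general techniques used here are known. Haagh et al. [7, Theorem 1] show, for perfect security, that running a protocol on substitute inputs is a valid simulation when views depend only on a party's input and output and the function can be efficiently inverted. Matching two runs by a bijection of their coins is standard in relational proofs [1]. Exchanging samples one at a time is the hybrid argument [6, 11]. Opening comparisons after a secret shuffle is also the basis of the sorting protocols of Hamada et al. [8], and appending an index is the customary way to make keys distinct.

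Our contribution is to arrange these ideas so that the analysis of the masks reduces to the two substitutions of Theorems 2 and 3, and to identify the failure on ties. Inverting one call at a time matters here: the simulator never needs a dataset that explains the whole history, only numbers with a given sum. We have not treated the collusion-resistant variant in [14], or its informal remarks on malicious sites, which lie outside its main theorem.

## 7. REFERENCES

[1] G. Barthe, B. Grégoire, and S. Zanella Béguelin. Formal certification of code-based cryptographic proofs. In *POPL*, 2009.

[2] P. Bunn and R. Ostrovsky. Secure two-party k-means clustering. In *ACM CCS*, 2007.

[3] M. C. Doganay, T. B. Pedersen, Y. Saygın, E. Savaş, and A. Levi. Distributed privacy preserving k-means clustering with additive secret sharing. In *PAIS*, 2008.

[4] W. Du and M. J. Atallah. Privacy-preserving cooperative statistical analysis. In *ACSAC*, 2001.

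[5] O. Goldreich. *Foundations of Cryptography, Volume II: Basic Applications*. Cambridge University Press, 2004.

[6] S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28(2):270–299, 1984.

[7] H. Haagh, A. Karbyshev, S. Oechsner, B. Spitters, and P.-Y. Strub. Computer-aided proofs for multiparty computation with active security. arXiv:1806.07197, 2018.

[8] K. Hamada, R. Kikuchi, D. Ikarashi, K. Chida, and K. Takahashi. Practically efficient multi-party sorting protocols from comparison sort algorithms. In *ICISC 2012*. Springer, 2013.

[9] A. Hegde, H. Möllering, T. Schneider, and H. Yalame. SoK: Efficient privacy-preserving clustering. *Proceedings on Privacy Enhancing Technologies*, 2021(4):225–248.

[10] M. Joye and B. Libert. Efficient cryptosystems from $2^k$-th power residue symbols. In *EUROCRYPT*, 2013.

[11] Y. Lindell. How to simulate it: a tutorial on the simulation proof technique. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.

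[12] Y. Liu, C. Chen, J. Cui, L. Wang, and L. Wang. Scalable and sparsity-aware privacy-preserving K-means clustering with application to fraud detection. arXiv:2208.06093, 2022.

[13] P. Paillier. Public-key cryptosystems based on composite degree residuosity classes. In *EUROCRYPT*, pages 223–238, 1999.

[14] J. Vaidya and C. Clifton. Privacy-preserving k-means clustering over vertically partitioned data. In *ACM SIGKDD*, 2003.

[15] A. C. Yao. How to generate and exchange secrets. In *FOCS*, pages 162–167, 1986.
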